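# MG-MARL: Marginal Gossiping and the Price of Decentralized World Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized model-based multi-agent reinforcement learning (MARL), each agent models its own influence on the environment, and the team fuses these models by communication. We determine what this costs when each agent holds a private class of $M$ candidate models. For every game with finitely many policies and local parameter values, one coefficient gives the minimax regret up to a factor linear in the number of agents. It counts only marginal information: what a trajectory reveals about each agent's component on its own. Our algorithm, MG-MARL, attains this regret with messages whose size is independent of $M$. For large $M$, even $M^{0.99}$ bits do not improve the rate. For additive dynamics with Gaussian noise, the regret over $T$ episodes is $\Theta(T^{3/5}\log^{2/5}M)$ if agents can stay idle and $\Theta(T^{3/4}\log^{1/4}M)$ otherwise. For Lipschitz non-additive dynamics, the rates are $\Theta(T^{2/3}\log^{1/3}M)$ and $\Theta(T)$. On the instances that force these rates, a centralized learner has regret $O(\sqrt{T\log M})$.**

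***Index Terms*—Multi-Agent RL, World Models, Minimax Regret, Communication Complexity**

## I. Introduction

Optimistic model-based reinforcement learning controls unknown nonlinear systems with regret of order $\sqrt T$, up to factors that measure the complexity of the model [4, 9, 16]. This extends to several agents if one learner maintains the world model [15]. Wendl's OG-MARL [17] proposes to remove that learner. The dynamics are a sum of one component per agent, each agent fits a local Gaussian process (GP), and gossip fuses the fits. The regret bound in [17] assumes that the fused model is calibrated, and the paper suggests that other model classes can replace GPs.

This raises a basic question: can a team that assembles its world model from local models learn as fast as a centralized learner? The difficulty is that a transition shows only the combined effect of all agents.

Earlier work does not settle this. In distributed bandits [13] and distributed classification [10], the parties share a model class and split the data. Decision-estimation theory [5, 7] treats centralized learners, and [5] leaves the gap to decentralized ones for future work. Closest to our additive case is collaborative prediction [3], where parties exchange predictions to compete with the sum of their model classes. That setting involves no exploration.

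For general model classes the answer is no, and we determine the loss. In this work, we:

- Characterize the minimax regret of a team with private model classes, for arbitrary couplings between the agents (Theorem 1).
- Give an explicit algorithm for continuous dynamics that exchanges one parameter estimate per agent and episode (Theorem 2).
- Prove matching lower bounds, with no logarithmic gap, which yield Table I (Theorem 3).

**Table I.** Minimax regret with private model classes, where $L=\log M$.

| Coupling | Agents can idle | No idle action |
|---|---|---|
| Additive | $T^{3/5}L^{2/5}$ | $T^{3/4}L^{1/4}$ |
| Lipschitz | $T^{2/3}L^{1/3}$ | $T$ |

Several tools are borrowed. For one agent, our coefficient is an offset information ratio [8, 14, 18], and Algorithm 1 adapts the minimax construction of updates in [12, 18]. The converse builds on rectangle and direct-sum arguments for set disjointness [1, 2]. Our additive hard instances use components that nearly cancel, as does an example in [3]. The main new step is Lemma 3, which shows that communication cannot help the team use more than marginal information.

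## II. Problem Statement

### A. Multi-Agent Markov Game

There are $N$ agents and $T$ episodes. Agent $i$ has a finite policy set $\Pi^i$, and $\Pi=\prod_i\Pi^i$ has at least two elements. The game depends on a parameter $v=(v^1,\dots,v^N)\in\mathcal V=\prod_i\mathcal V^i$, where $v^i$ describes agent $i$.

Playing $\pi\in\Pi$ produces a publicly observed trajectory $y\sim P_{v,\pi}$ with team return $r(y)\in[0,1]$. States and actions may be continuous. The laws $P_{v,\pi}$ and the function $r$ are known.

Episode $t$ starts with a public context $x_t$ from an infinite set $\mathcal X$, such as the terrain or the initial configuration. Its parameter is $v_t^i=g^i_\star(x_t)$, with $g_\star^i$ unknown.

**Assumption 1** (Private Model Classes). *Each $g^i_\star$ belongs to a list $F^i$ of $M$ maps $\mathcal X\to\mathcal V^i$, possibly with repetitions. Only agent $i$ knows $F^i$.*

We write $L=\log M$. Logarithms are natural unless marked.

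### B. Cooperative Objective and Communication

Let $J_v(\pi)=\mathbb E\,r(y)$ and $\Delta(v,\pi)=\max_{\pi'}J_v(\pi')-J_v(\pi)$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Delta(v_t,\pi_t).$$

**Definition 1** (Protocol). *After seeing $x_t$, the agents broadcast bits interactively, and the public history determines who speaks next. Each agent then chooses its policy, which is disclosed for free. Every bit and every policy is a function of its author's list, the public history, and shared or private randomness. A $B$-bit protocol is defined on all lists and histories and never sends more than $B$ bits in total.*

Let $R^\star(T,M,B)$ be the infimum over $B$-bit protocols of the worst-case regret over lists, true models and context sequences.

On a connected graph, a broadcast bit can be relayed with $N-1$ transmissions. Conversely, every synchronous gossip scheme with finite-precision messages is a protocol. Our algorithms do not use the free disclosure of policies.

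### C. Marginal Information

Suppose that $\mathcal V$ is finite. For a prior $\mu$ on $\mathcal V$, which may correlate the agents, draw $v\sim\mu$ and $y\sim P_{v,\pi}$. Set

$$\Delta(\mu,\pi)=\mathbb E\,\Delta(v,\pi),\qquad \mathcal I(\mu,\pi)=\sum_{i=1}^N I(v^i;y),$$

where $I$ denotes mutual information.

**Definition 2** (Marginal Information Coefficient). *For $\eta,\ell>0$, let*

$$\mathsf C(\eta)=\max_\mu\min_\pi\{\Delta(\mu,\pi)-\eta\,\mathcal I(\mu,\pi)\},\qquad \mathsf R(T,\ell)=\inf_{\eta>0}\{T\,\mathsf C(\eta)+\eta\ell\}.$$

The maximum exists by continuity. The function $\mathsf C$ is nonincreasing, and point masses show that it is nonnegative. Hence, for all $\eta>0$ and $c\ge1$,

$$\mathsf R(T,\ell)\ge\min\{T\,\mathsf C(\eta),\eta\ell\},\qquad \mathsf R(T,c\ell)\le c\,\mathsf R(T,\ell).\tag{1}$$

### D. Gaussian Dynamics

Theorem 1 needs no further structure. Table I concerns the following games.

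**Assumption 2** (Gaussian Dynamics). *Policies are deterministic, time-dependent state feedbacks. From a fixed $s_0\in\mathbb R^d$, for $h=0,\dots,H-1$,*

$$s_{h+1}=f_v(s_h,a_h)+\omega_h,\qquad f_v(s,a)=f^0(s)+\Psi\big(v^1\phi^1(s,a^1),\dots,v^N\phi^N(s,a^N)\big),$$

*with independent $\omega_h\sim\mathcal N(0,\sigma^2\mathrm{Id})$. The maps $f^0,\Psi,\phi^i$ are known, $\phi^i$ takes values in the unit ball of $\mathbb R^D$, and $\mathcal V^i$ is the unit Frobenius ball of $\mathbb R^{d\times D}$. The coupling $\Psi$ is $K$-Lipschitz in the Euclidean norm and satisfies $\Psi(0,\dots,u^i,\dots,0)=u^i$.*

The dynamics are *additive*, as in [17], if $\Psi(u)=\sum_iu^i$. In that case we take $K=\sqrt N$.

**Assumption 3** (Idle Action). *Each agent has an action $0$ with $\phi^i(s,0)=0$ for all $s$, and $\Pi^i$ is closed under replacing the action at one step by $0$.*

## III. MG-MARL: Marginal Gossiping MARL

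Each agent keeps weights $w^i$ on its own list, initially uniform, and shares a forecast of its own parameter. Section III-A treats general games. Section III-B gives an explicit version for Gaussian dynamics.

### A. Gossiping Marginal Forecasts

Let $\mathcal V$ be finite and fix $\eta>0$. Let $\bar q^i(u)$ be the fraction of agent $i$'s weight on entries $g$ with $g(x_t)=u$. The agent broadcasts the integers $\lfloor m_i\bar q^i(u)\rfloor$, where $m_i=T|\mathcal V^i|$. Everyone forms $q^i(u)=(\lfloor m_i\bar q^i(u)\rfloor+1)/m_i$, so that

$$q^i>\bar q^i,\qquad \sum_uq^i(u)\le1+1/T.\tag{2}$$

A *plan* consists of a joint policy $\pi$ and measurable maps $y\mapsto b^i(\cdot\mid y)$ into distributions on $\mathcal V^i$, bounded away from zero. Its cost at $v$ is

$$c(v)=\Delta(v,\pi)-\eta\sum_i\mathbb E_{y\sim P_{v,\pi}}\log\frac{b^i(v^i\mid y)}{q^i(v^i)}.$$

**Lemma 1** (Joint Plan). *Some finite mixture of plans has expected cost at most $\mathsf C(\eta)+3\eta N/T$ at every $v\in\mathcal V$.*

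*Proof.* Given a prior $\mu$ with marginals $\mu^i$, choose the minimizing $\pi$ in Definition 2. Let $b^i(\cdot\mid y)$ mix the posterior of $v^i$, with weight $e^{-1/T}$, and the uniform distribution. By the log-sum inequality and (2),

$$\mathbb E\log\frac{b^i(v^i\mid y)}{q^i(v^i)}\ge-\frac1T+I(v^i;y)+\sum_u\mu^i(u)\log\frac{\mu^i(u)}{q^i(u)}\ge I(v^i;y)-\frac2T.$$

Thus every prior admits a plan with $\mathbb E_\mu c\le\mathsf C(\eta)+2\eta N/T$.

Suppose that the convex hull of the cost vectors missed the open convex set $\{z\in\mathbb R^{\mathcal V}:\max_vz_v<\mathsf C(\eta)+3\eta N/T\}$. A separating hyperplane would give a prior under which every plan costs at least $\mathsf C(\eta)+3\eta N/T$, a contradiction. □

The agents agree in advance on one such mixture for each possible broadcast.

**Algorithm 1** MG-MARL. In each episode $t$:

1. Each agent broadcasts its rounded forecast.
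2. The team draws a plan from the mixture of Lemma 1, using shared randomness.
3. The team plays the plan's policy and observes $y_t$.
4. Agent $i$ multiplies each $w^i(g)$ by $b^i(g(x_t)\mid y_t)/q^i(g(x_t))$.

### B. Gossiping Means

Under Assumption 2, means suffice. Let $\mathbb E_g$ denote the average over an agent's normalized weights. Agent $i$ rounds the entries of $\mathbb E_g\,g(x_t)$ toward zero to multiples of $1/(TdD)$. The result $\tilde v^i$ lies in $\mathcal V^i$ and has rounding error at most $1/T$ in Frobenius norm.

Stack the features into $\phi\in\mathbb R^{ND}$. Let $\Sigma_\pi$ be the expectation of $\sum_h\phi(s_h,a_h)\phi(s_h,a_h)^\top$ under $P_{\tilde v,\pi}$. For a distribution $p$ on $\Pi$, let $\Sigma_p$ and $J_{\tilde v}(p)$ denote averages over $p$. Following the log-determinant rule of [6], the team computes

$$p\in\arg\max_p\ \gamma J_{\tilde v}(p)+\log\det\Sigma_p,\qquad\gamma\ge0.\tag{3}$$

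Determinants and inverses are taken on the span of the ranges of all $\Sigma_\pi$. With $\Gamma(\pi)=\operatorname{tr}(\Sigma_p^{-1}\Sigma_\pi)$, first-order optimality gives

$$\gamma J_{\tilde v}(\pi)+\Gamma(\pi)\le\gamma J_{\tilde v}(p)+ND\qquad\text{for all }\pi\in\Pi.\tag{4}$$

Every policy in the support of $p$ maximizes the left side. Thus $\Gamma$ acts as an optimistic bonus, as in [16, 17].

**Algorithm 2** MG-MARL with means. The parameters are $\rho,\lambda,\gamma$, and $\kappa=N+\sigma$. Write $\phi_h^i=\phi^i(s_h,a^i_h)$. In each episode $t$:

1. Each agent broadcasts $\tilde v^i$.
2. The team draws $\pi\sim p$ from (3) and a uniform step $h\in\{0,\dots,H-1\}$.
3. With probability $1-\rho$, it runs a *team episode* and plays $\pi$. Every agent multiplies $w^i(g)$ by
$$\exp\big(\lambda\langle s_{h+1}-f_{\tilde v}(s_h,a_h),\,g(x_t)\phi^i_h\rangle\big).$$
4. Otherwise it runs a *solo episode* for a uniformly chosen agent $i$. It plays $\pi$, except that all other agents idle at step $h$. Agent $i$ multiplies $w^i(g)$ by
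$$\exp\big(-\|s_{h+1}-f^0(s_h)-g(x_t)\phi^i_h\|^2/(4\kappa^2)\big).$$

Step 3 is an exponentiated-gradient update [11] on the shared residual. Without Assumption 3, we set $\rho=0$. For non-additive dynamics, we set $\lambda=\gamma=0$ and play a maximizer $\hat\pi$ of $J_{\tilde v}$ in team episodes.

## IV. Convergence of the Distributed World Model

### A. What Local Updates Recover

Consider episode $t$ of Algorithm 2. Let $(s_h,a_h)$ be reached by following $\pi\sim p$ in the true game up to the uniform step $h$. Define

$$\xi=(f_{\tilde v}-f_{v_t})(s_h,a_h),\qquad z^i(g)=(g(x_t)-v_t^i)\phi^i_h.$$

The joint error is $\mathcal E_t=\mathbb E\|\xi\|^2$. The individual errors are measured by $\mathcal Z_t=\sum_i\mathbb E\,\mathbb E_g\|z^i(g)\|^2$.

**Lemma 2** (Model Convergence). *Let Assumptions 1 and 2 hold, and Assumption 3 if $\rho>0$. Let $0\le\lambda\le1/(8\kappa)$, with $\lambda=0$ unless the dynamics are additive. Then*

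$$(1-\rho)\lambda\sum_t\mathcal E_t+\Big(\frac{\rho}{16N\kappa^2}-5\kappa^2\lambda^2\Big)\sum_t\mathcal Z_t\le NL+2\lambda N^2.$$

*Proof.* Fix one entry of each list that equals $g^i_\star$, and normalize the weights. The potential $\Phi=-\sum_i\log w^i(g^i_\star)$ starts at $NL$ and stays nonnegative. Multiplying agent $i$'s weights by $e^{X(g)}$ changes its term by

$$\log\mathbb E_ge^{X(g)-X(g^i_\star)}\le\mathbb E_ge^{X(g)-X(g^i_\star)}-1.$$

We condition on everything before the noise $\omega=\omega_h$ and abbreviate $z=z^i(g)$. Note that $\|z\|\le2$.

*a) Team episodes:* Nothing changes if $\lambda=0$, so assume additivity. Then $\|\xi\|\le2N$ and $X(g)-X(g^i_\star)=\lambda\langle\omega-\xi,z\rangle$. The exponential of this difference has mean $e^A$, where

$$A=-\lambda\langle\xi,z\rangle+\tfrac12\lambda^2\sigma^2\|z\|^2,\qquad |A|\le2\kappa\lambda\|z\|\le\tfrac12.$$

Hence $e^A-1\le A+A^2\le-\lambda\langle\xi,z\rangle+5\kappa^2\lambda^2\|z\|^2$. By additivity, $\sum_i\mathbb E_gz^i(g)$ is within $N/T$ of $\xi$. The expected change of $\Phi$ is therefore at most

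$$-\lambda\|\xi\|^2+2\lambda N^2/T+5\kappa^2\lambda^2\sum_i\mathbb E_g\|z^i(g)\|^2.$$

*b) Solo episodes:* Here $s_{h+1}-f^0(s_h)=v_t^i\phi^i_h+\omega$, so

$$X(g)-X(g^i_\star)=\frac{2\langle\omega,z\rangle-\|z\|^2}{4\kappa^2}.$$

Since $\kappa\ge\max\{1,\sigma\}$, its exponential has mean at most $e^{-\|z\|^2/(8\kappa^2)}\le1-\|z\|^2/(16\kappa^2)$.

*c) Summation:* A solo episode follows $\pi$ before step $h$ and preserves agent $i$'s action at that step. Thus $z^i$ has the law used to define $\mathcal Z_t$. Weight a) by $1-\rho$, weight b) by $\rho/N$ for each agent, and sum over $t$. □

### B. What Communication Cannot Recover

We return to general games with finite $\mathcal V$. Fix a $B$-bit protocol and all its random seeds, and set

$$B'=B+T\log_2|\Pi|,\qquad \ell=\log\frac{M}{NB'}.\tag{5}$$

Fix a prior $\mu$ and distinct contexts $x_1,\dots,x_T$ in a finite set $\mathcal X_0$. Draw $g_\star(x)\sim\mu$ independently for $x\in\mathcal X_0$, with a fixed value elsewhere. Let $\nu^i$ be the law of $g_\star^i$. We compare two experiments, in both of which $g_\star$ generates the trajectories:

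- Under $\mathbb Q$, the entries of $F^i$ are drawn from $\nu^i$. All entries of all lists are independent of each other and of $g_\star$.
- Under $\mathbb P$, we do the same and then overwrite an independently chosen uniform entry of each $F^i$ by $g^i_\star$.

Assumption 1 holds under $\mathbb P$, whereas under $\mathbb Q$ the lists say nothing about $g_\star$.

Let $\theta$ be the first $t$ with $\sum_{k\le t}\mathcal I(\mu,\pi_k)>\ell/16$, or $T$ if there is none. Let $\tau$ be the public history up to and including $\pi_\theta$, without $y_\theta$.

**Lemma 3** (Indistinguishability). *If $\ell>0$, every event $A$ determined by $(g_\star,\tau)$ satisfies*

$$\mathbb P(A)\ge\mathbb Q(A)-\frac18-\frac2\ell.$$

*Proof.* *a) Likelihood ratio:* Draw in advance an independent trajectory from $P_{g_\star(x_t),\pi}$ for every pair $(t,\pi)$. Condition on this table and on $g_\star$, which have the same law in both experiments.

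Now $\tau$ is a function of the lists. It is a leaf of a tree with at most $B$ binary and $T$ $|\Pi|$-ary branchings on each path, so it takes at most $2^{B'}$ values. Given the history, each bit and each local policy depends on one list. The lists leading to $\tau$ therefore form a product $\prod_i\mathcal R^i_\tau$, whose factors depend only on $\tau$. Define

$$\beta^i_\tau=(\nu^i)^{\otimes M}(\mathcal R^i_\tau).$$

Let $\zeta^i_\tau$ be the density, relative to $\nu^i$, of a uniformly chosen entry of a list drawn from $(\nu^i)^{\otimes M}$ conditioned on $\mathcal R^i_\tau$.

The lists are conditionally independent in both experiments. So $\tau$ has conditional probability $\prod_i\beta^i_\tau$ under $\mathbb Q$. By Bayes' rule, it has conditional probability $\prod_i\beta^i_\tau\zeta^i_\tau(g^i_\star)$ under $\mathbb P$. Setting $\psi^i=(1-\zeta^i_\tau(g_\star^i))_+\in[0,1]$, we obtain

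$$\mathbb P(A)\ge\mathbb E_{\mathbb Q}\Big[\mathbf 1_A\prod_i(1-\psi^i)\Big]\ge\mathbb Q(A)-\sum_i\mathbb E_{\mathbb Q}\psi^i.\tag{6}$$

Moreover, $\sum_i\mathbb E_{\mathbb Q}\log(1/\beta^i_\tau)$ is the conditional entropy of $\tau$, which is at most $B'$.

*b) A typical entry:* A list conditioned on $\mathcal R_\tau^i$ has relative entropy $\log(1/\beta_\tau^i)$ from the product law. Superadditivity over the $M$ entries and convexity give

$$\mathrm{KL}(\zeta^i_\tau\nu^i\,\|\,\nu^i)\le\frac1M\log\frac1{\beta^i_\tau}.$$

Let $\mathbb E_\otimes$ denote expectation when $\tau$ and $g^i_\star$ are drawn independently from their $\mathbb Q$-marginals. Then $\mathbb E_\otimes\psi^i$ is the mean total variation distance between $\zeta^i_\tau\nu^i$ and $\nu^i$. By Pinsker's inequality and Cauchy–Schwarz,

$$\sum_i\mathbb E_\otimes\psi^i\le\sqrt{NB'/M}=e^{-\ell/2}.\tag{7}$$

*c) Information in the history:* Work under $\mathbb Q$, and let $F$ denote all lists. Let $\bar y_t=y_t$ for $t<\theta$, and let $\bar y_t$ be a blank symbol otherwise. Then $\tau$ is a function of $(F,\bar y_1,\dots,\bar y_T)$, and $F$ is independent of $g_\star$. Hence

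$$I(g^i_\star;\tau)\le\sum_tI(g^i_\star;\bar y_t\mid F,\bar y_{<t}).$$

The conditioning determines whether $t<\theta$ and, if so, determines $\pi_t$. Because the contexts are distinct, $g_\star(x_t)$ still has law $\mu$ and is independent of the other values of $g_\star$. The trajectory $y_t$ depends on $g_\star$ only through this value. Therefore

$$\sum_iI(g^i_\star;\tau)\le\mathbb E_{\mathbb Q}\sum_{t<\theta}\mathcal I(\mu,\pi_t)\le\frac{\ell}{16}.\tag{8}$$

*d) Change of measure:* The Donsker–Varadhan inequality gives

$$\frac\ell2\,\mathbb E_{\mathbb Q}\psi^i\le I(g^i_\star;\tau)+\log\mathbb E_\otimes e^{\ell\psi^i/2}\le I(g^i_\star;\tau)+e^{\ell/2}\,\mathbb E_\otimes\psi^i.$$

Summing over $i$ and using (7) and (8) yields $\sum_i\mathbb E_{\mathbb Q}\psi^i\le1/8+2/\ell$. The claim follows from (6). □

## V. Regret Analysis

### A. Characterization

**Theorem 1** (Minimax Regret with Private Model Classes). *Let Assumption 1 hold and let $\mathcal V$ be finite.*

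*(a) Algorithm 1 uses $B_0=T\sum_i|\mathcal V^i|\lceil\log_2(T|\mathcal V^i|+1)\rceil$ bits and satisfies*

$$R(T)\le T\,\mathsf C(\eta)+\eta N(L+3).$$

*(b) If $\ell\ge10$ in (5), every $B$-bit protocol has regret at least $\mathsf R(T,\ell)/128-1$ on some instance, even with i.i.d. contexts.*

*In particular, let $\alpha\in(0,1)$, $\alpha L\ge10$, $B\ge B_0$ and $NB'\le M^{1-\alpha}$. Then*

$$\frac{\alpha}{128}\,\mathsf R(T,L)-1\ \le\ R^\star(T,M,B)\ \le\ 2N\,\mathsf R(T,L).$$

*Proof.* *a) Upper bound:* Start all weights at $1$. An update multiplies agent $i$'s total weight by $\sum_u\bar q^i(u)b^i(u\mid y_t)/q^i(u)$, which is at most $1$ by (2). The weight of the true model thus never exceeds $M$, that is,

$$\sum_t\log\frac{b_t^i(v^i_t\mid y_t)}{q_t^i(v^i_t)}\le L.$$

Apply Lemma 1 at $v_t$ in each episode and sum.

*b) Lower bound:* Let $\bar R=\mathsf R(T,\ell/16)$. We may assume $\bar R>8$, since otherwise the claim is trivial by (1). Set $\eta=8\bar R/\ell$. Then $\eta\ell/16=\bar R/2$, and so $T\,\mathsf C(\eta)\ge\bar R/2$.

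Let $\mu$ attain $\mathsf C(\eta)$ and use the construction of Section IV-B. Every policy satisfies $\Delta(\mu,\pi)\ge\mathsf C(\eta)+\eta\,\mathcal I(\mu,\pi)$. By the definition of $\theta$,

$$\sum_{t\le\theta}\Delta(\mu,\pi_t)\ge\min\{T\,\mathsf C(\eta),\eta\ell/16\}=\bar R/2.$$

Under $\mathbb Q$, the parameter $v_t\sim\mu$ is independent of the lists and all earlier episodes. These determine $\pi_t$ and the event $\{t\le\theta\}$. Since $e^{-u}\le1-u/2$ on $[0,1]$, iterated conditioning gives

$$\mathbb E_{\mathbb Q}\exp\sum_{t\le\theta}\big(\tfrac12\Delta(\mu,\pi_t)-\Delta(v_t,\pi_t)\big)\le1.$$

By Markov's inequality, the event

$$A=\Big\{\sum_{t\le\theta}\Delta(v_t,\pi_t)>\bar R/4-2\Big\}$$

has $\mathbb Q(A)\ge1-e^{-2}$. Lemma 3 gives $\mathbb P(A)\ge0.53$.

Now let $|\mathcal X_0|=10T^2$ and draw the contexts independently and uniformly from $\mathcal X_0$. They are distinct with probability at least $0.95$, and $0.95\cdot0.53>1/2$. Averaged over contexts, seeds and the instance under $\mathbb P$, the regret is at least

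$$\bar R/8-1\ge\mathsf R(T,\ell)/128-1.$$

Some instance has at least this regret. The final display of the theorem follows from (a), (b) and (1). □

Part (b) also applies to a *centralized* learner that accesses one list at a time through queries, such as calls to a regression oracle. Its queries are computed from the public history, so it is a protocol whose bits are the answers.

**Corollary 1** (Learnability). *Fix a game with finite $\mathcal V$. Suppose that every prior with $\mathcal I(\mu,\pi)=0$ for all $\pi$ admits a policy that is optimal on its whole support. Then Algorithm 1 attains regret $o(T)$ whenever $L=o(T)$. Otherwise, every protocol with $\ell\ge10$ has worst-case regret $\Omega(T)$.*

*Proof.* A maximizer $\mu_\eta$ in Definition 2 satisfies $\mathcal I(\mu_\eta,\pi)\le1/\eta$ and $\Delta(\mu_\eta,\pi)\ge\mathsf C(\eta)$ for all $\pi$. Taking a limit point as $\eta\to\infty$ shows that the condition forces $\mathsf C(\eta)\to0$. A prior violating the condition bounds $\mathsf C$ below by a positive constant. Apply Theorem 1. □

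**Corollary 2** (Pooling). *With $TM\sum_i\lceil\log_2|\mathcal V^i|\rceil$ bits, regret $\sqrt{|\Pi|T(NL+3)/2}$ is attainable.*

*Proof.* The agents publish all their entries at each $x_t$. They can then act as one agent with $M^N$ candidates, for which $\mathcal I=I(v;y)$. For returns in $[0,1]$, the squared expected gap of Thompson sampling is at most $|\Pi|/2$ times its information gain about the optimal policy [14]. By data processing, the pooled coefficient is at most $|\Pi|/(8\eta)$. Optimize $\eta$ in Theorem 1(a). □

For a fixed game and $T=M^{o(1)}$, the communication threshold between these two regimes is therefore $M^{1\pm o(1)}$ bits.

### B. Regret Bounds for Gaussian Dynamics

We first convert model error into regret, in the manner of [7].

**Lemma 4** (Optimism Gap). *Let Assumption 2 hold and let $p$ solve (3). Let $G$ be a matrix with $\|f_{\tilde v}-f_v\|\le\|G\phi\|\le2K\sqrt N$ pointwise. Let $\varepsilon=\mathbb E\|G\phi(s_h,a_h)\|^2$, where $\pi\sim p$ is played in the game $v$ and $h$ is uniform. With $c_0=\frac{H}{4\sigma^2}\big(2+\frac{4K^2NH}{\sigma^2}\big)$,*

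$$\mathbb E_p\,\Delta(v,\pi)\le\frac{ND+1}\gamma+\frac{\gamma c_0\varepsilon}2\quad\text{if }\gamma>0,\qquad \Delta(v,\hat\pi)\le2\sqrt{c_0ND\varepsilon}\quad\text{if }\gamma=0.$$

*Proof.* Put $\tilde\varepsilon=\operatorname{tr}(G\Sigma_pG^\top)/(4\sigma^2)$. Pinsker's inequality, the chain rule for Gaussian transitions and $\Sigma_\pi\preceq\Gamma(\pi)\Sigma_p$ give

$$|J_v(\pi)-J_{\tilde v}(\pi)|\le\sqrt{\operatorname{tr}(G\Sigma_\pi G^\top)/(4\sigma^2)}\le\sqrt{\Gamma(\pi)\tilde\varepsilon}.\tag{9}$$

If $\gamma=0$, then (4) gives $\Gamma\le ND$, so $\Delta(v,\hat\pi)\le2\sqrt{ND\tilde\varepsilon}$.

If $\gamma>0$, then (9) and (4) give, for every $\pi$,

$$J_v(\pi)\le J_{\tilde v}(\pi)+\frac{\Gamma(\pi)}\gamma+\frac{\gamma\tilde\varepsilon}4\le J_{\tilde v}(p)+\frac{ND}\gamma+\frac{\gamma\tilde\varepsilon}4.$$

Averaging the first inequality of (9) over $p$ gives $J_{\tilde v}(p)-J_v(p)\le\sqrt{\tilde\varepsilon}\le1/\gamma+\gamma\tilde\varepsilon/4$.

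It remains to show $\tilde\varepsilon\le c_0\varepsilon$. Let $P$ and $\tilde P$ be the laws of $(\pi,y)$ under $v$ and $\tilde v$, and let $X=\sum_h\|G\phi(s_h,a_h)\|^2\le4K^2NH$. We have

$$d\tilde P\le2\,dP+2\big(\sqrt{d\tilde P}-\sqrt{dP}\big)^2,\qquad\int\big(\sqrt{d\tilde P}-\sqrt{dP}\big)^2\le\mathrm{KL}(P\|\tilde P)\le\frac{\mathbb E_PX}{2\sigma^2}.$$

Hence $4\sigma^2\tilde\varepsilon=\mathbb E_{\tilde P}X\le(2+4K^2NH/\sigma^2)\,\mathbb E_PX$, and $\mathbb E_PX=H\varepsilon$. □

**Theorem 2** (Upper Bounds). *Let Assumptions 1 and 2 hold, with $1\le L\le T$. Algorithm 2 broadcasts $dD\lceil\log_2(2TdD+1)\rceil$ bits per agent and episode. With suitable parameters it satisfies:*

*(i) $R(T)\le C\,T^{3/5}L^{2/5}$ for additive dynamics under Assumption 3;*

*(ii) $R(T)\le C\,T^{3/4}L^{1/4}$ for additive dynamics;*

*(iii) $R(T)\le C\,T^{2/3}L^{1/3}$ for any coupling under Assumption 3.*

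*Here $C$ is polynomial in $N,D,H,K,\sigma,1/\sigma$ and independent of $d$ and $|\Pi|$.*

*Proof.* Write $E^i=\tilde v^i-v^i_t$. Solo episodes contribute at most $\rho T$ to the regret.

*a) Additive dynamics:* Apply Lemma 4 with $G=(E^1,\dots,E^N)$. For any bound $\bar{\mathcal E}\ge\sum_t\mathcal E_t$ that does not depend on $\gamma$, tuning $\gamma$ gives

$$R(T)\le\rho T+\sqrt{2c_0(ND+1)T\bar{\mathcal E}}.$$

For (i), take $\rho=\frac12(L/T)^{2/5}$ and $\lambda=\kappa^{-2}\sqrt{\rho/(80N)}$. The coefficient of $\sum_t\mathcal Z_t$ in Lemma 2 vanishes, so we may take $\bar{\mathcal E}=2NL/\lambda+4N^2$. This is of order $T^{1/5}L^{4/5}$.

For (ii), take $\rho=0$ and $\lambda=\sqrt{L/T}/(8\kappa)$. Since $\mathcal Z_t\le4N$, Lemma 2 allows $\bar{\mathcal E}=11N\kappa\sqrt{TL}+2N^2$.

*b) General coupling:* Apply Lemma 4 with $G=K\operatorname{diag}(E^1,\dots,E^N)$. By Jensen's inequality, its error in episode $t$ satisfies $\mathbb E\,\varepsilon_t\le2K^2(\mathcal Z_t+N/T^2)$. Lemma 2 with $\lambda=0$ gives $\sum_t\mathcal Z_t\le16N^2\kappa^2L/\rho$. By Cauchy–Schwarz,

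$$R(T)\le\rho T+2\sqrt{c_0NDT\textstyle\sum_t\mathbb E\,\varepsilon_t}.$$

Taking $\rho=(L/T)^{1/3}$ proves (iii). □

## VI. Hard Instances

We now use Theorem 1 to show that every rate in Table I is necessary. The exponent $3/5$ has the following explanation. Two components of size $\epsilon$ can cancel up to a remainder $\delta$ that decides the optimal action. Playing together reveals only about $\delta^4/\epsilon^2$ nats of marginal information. Playing alone reveals about $\epsilon^2$ nats but costs constant regret.

**Theorem 3** (Matching Lower Bounds). *For each entry of Table I, there is a game of that type with $N=2$, $d=H=\sigma=1$, $D\le2$ and two actions per agent that has the following property. For every $\alpha\in(0,1)$ there are $c,M_0>0$ such that, if*

$$M\ge M_0,\qquad L\le T\le M^{1-\alpha},\qquad B\le M^{1-\alpha},$$

*then $R^\star(T,M,B)$ is at least $c$ times that entry. A learner that knows both lists has regret $O(\sqrt{TL})$ on the instances used.*

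*Proof.* We restrict each $\mathcal V^i$ to a finite set, so the last claim follows from the proof of Corollary 2. Since $NB'\le6M^{1-\alpha}$, we have $\ell\ge\alpha L/2\ge10$ for large $M$. By Theorem 1(b) and (1), it suffices to bound $\min\{T\,\mathsf C(\eta),\eta L\}$ from below for one $\eta$. The additive $-1$ is absorbed because every entry of the table is at least $L$.

*a) Common structure:* Let $a^i\in\{0,1\}$, $f^0=0$ and $r=\frac12\big(1-\cos(s_1-\frac12)\big)$. If $s_1$ has mean $m$, the expected return is

$$W(m)=\tfrac12\big(1-e^{-1/2}\cos(m-\tfrac12)\big).$$

We have $W(m)=W(1-m)$, and $W'\ge2/27$ on $[\frac34,\frac54]$. Also $W(1)-W(m)\ge1/40$ for $m\in[\frac14,\frac34]$.

Each prior below involves a uniform sign $S$ and a number $\delta\le1/4$. The mean of $s_1$ is:

- $1+\delta S$ under the joint action $(1,1)$;
- $0$ under $(0,0)$ in the games with an idle action, and $\delta S$ in the others;
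- in $[\frac14,\frac34]$ when the two actions differ.

The action $(0,0)$ loses at least $2\delta/27$ when $S=1$, and $(1,1)$ loses at least as much when $S=-1$. The optimal return is always at least $W(1)$. Thus

$$\Delta(\mu,a)\ge\delta/27\ \text{ if }a^1=a^2,\qquad\Delta(\mu,a)\ge1/40\ \text{ if }a^1\ne a^2.\tag{10}$$

*b) A hidden sign:* For an integer $n\ge1$, let $U$ be an integer variable independent of $S$, with

$$\Pr(U=j)=p_j=\frac{(n-|j|)_+^2}{Z},\qquad Z=\frac{2n^3+n}3.$$

Then $|U+S|\le n$, and $\bar S=\mathbb E[S\mid U+S]$ satisfies

$$\mathbb E\bar S^2=\sum_{|j|\le n}\frac{(p_{j-1}-p_{j+1})^2}{2(p_{j-1}+p_{j+1})}\le\sum_{|j|\le n}\big(\sqrt{p_{j-1}}-\sqrt{p_{j+1}}\big)^2\le\frac{4(2n+1)}Z\le\frac{18}{n^2},$$

where $0/0=0$. Let $z=\delta S+\omega$. Given $U+S$, the density of $z$ relative to its marginal law is $1+\bar S\tanh(\delta z)$. Bounding relative entropy by the $\chi^2$-divergence gives

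$$I(U+S;z)\le\delta^2\,\mathbb Ez^2\;\mathbb E\bar S^2\le36\delta^2/n^2,\qquad I(U;z)=0.\tag{11}$$

*c) Additive dynamics:* With an idle action, take $\phi^i=a^i$ and

$$v^1=\tfrac12+\delta(U+S),\qquad v^2=\tfrac12-\delta U.$$

By (11), $\mathcal I\le36\delta^2/n^2$ when the actions agree. When they differ, the mean of $s_1$ has variance at most $\delta^2n^2$, so the Gaussian capacity bound gives $\mathcal I\le2I(v;y)\le\delta^2n^2$.

Without an idle action, take $\phi^i=(a^i,1)^\top/\sqrt2$ and choose $v^1,v^2$ so that

$$v^1\phi^1=a^1/2+\delta(U+S),\qquad v^2\phi^2=a^2/2-\delta U.$$

Now (11) gives $\mathcal I\le36\delta^2/n^2$ for every joint action.

Set $k=4$ in the first game and $k=1$ in the second, and choose

$$\delta=n^{-k}/4,\qquad\eta=n^{k+2}/1000.$$

Then $\delta n\le1/4$, so the parameters have norm at most $1$ and (10) applies. We have $36\eta\delta^2/n^2=0.009\,\delta$, and $\eta\delta^2n^2=1/16000$ when $k=4$. In both games, therefore, $\mathsf C(\eta)\ge\delta/40$. Taking $n=\lceil(T/L)^{1/(2k+2)}\rceil$ gives

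$$\min\{T\,\mathsf C(\eta),\eta L\}=\Omega\big(T^{\frac{k+2}{2k+2}}L^{\frac k{2k+2}}\big).$$

This is $T^{3/5}L^{2/5}$ for $k=4$ and $T^{3/4}L^{1/4}$ for $k=1$.

*d) Lipschitz coupling:* Let $S^1,S^2$ be independent uniform signs and $S=S^1S^2$. We specify $\Psi$ as a Lipschitz function on a compact set away from the coordinate axes. On the axes, Assumption 2 prescribes it. The combined function is Lipschitz and hence extends to a Lipschitz function on $\mathbb R^2$.

With an idle action, take $\phi^i=a^i$, $v^i=\frac12+\delta S^i$ and

$$\Psi(\tfrac12+u,\tfrac12+u')=1+\tfrac12\big(|u+u'|-|u-u'|\big)\qquad\text{for }|u|,|u'|\le\tfrac14.$$

The mean under $(1,1)$ is $1+\delta S$, which is independent of each single $S^i$. Hence $\mathcal I=0$ when the actions agree, and $\mathcal I\le\delta^2$ when they differ. For $\eta=1/(100\delta^2)$, inequality (10) gives $\mathsf C(\eta)\ge\delta/27$. The choice $\delta=\frac14(L/T)^{1/3}$ yields $\Omega(T^{2/3}L^{1/3})$.

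Without an idle action, take $\phi^i=(a^i,1)^\top/\sqrt2$ and $v^i\phi^i=a^i/2+S^i/8$. These four values are distinct and nonzero. On the resulting sixteen points, set $\Psi=(a^1+a^2)/2+S/4$. Then $\mathcal I=0$ for every joint action, and (10) holds with $\delta=1/4$. Thus $\mathsf C(\eta)\ge1/108$ for all $\eta$, which yields $\Omega(T)$. □

These games have one transition, so the context can be read as the initial state of an ordinary Markov game.

## VII. Limitations

The characterization is a worst case over private classes of size $M$. It does not imply that GPs, or other classes with a short description that can be shared, are hard. Our games also have a finite horizon and contexts, whereas [17] considers discounted games without contexts.

The two sides of Theorem 1 differ by a factor of order $N$, and Theorem 2 does not optimize the dependence on $N$, $D$ and $H$. We bound communication but not computation: each agent enumerates its list, and planning requires an optimization over joint policies. Communication takes place at the start of each episode. The exact rate for smooth non-additive couplings with an idle action remains open.

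## VIII. Conclusion

When model classes are private and too large to exchange, a team learns at the rate allowed by what its trajectories reveal about each agent separately. Gossiping marginal forecasts attains this rate, and further communication does not improve it until it approaches the size of the classes. Additive dynamics guarantee sublinear regret in this setting, and the ability to stay idle lowers the exponent from $3/4$ to $3/5$. Neither restores the centralized rate.
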